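# Pass–Space Lower Bounds for the Frequency Distribution of a Random-Order Stream

Claude

*Autonomous unpublished manuscript*

**Abstract**

The frequency distribution of a stream lists, for each $j$, the number $|C_j|$ of elements that occur at least $2^j$ times. For streams of length $N<m$ over $m$ elements that satisfy a simple condition, Yim, Yamauchi, Kijima and Yamashita estimate it with $\mathrm O(\epsilon^{-2}\log\delta^{-1}\log^2 m)$ bits. Their error interval need not shrink to a point as $\epsilon\to0$, and they ask for more precise estimates.

We prove lower bounds on the cost of precise estimates. They hold for $p$ passes and $W$ bits of memory, even in random order, when $\epsilon$ is small, $\delta\le1/3$, and $m,N$ are large enough in terms of the other parameters. Counting the elements of frequency at least $T$, for $T$ above an absolute constant, with error $\epsilon|C_0|$ and failure probability $\delta$ requires $pW=\Omega(\epsilon^{-2}\log\delta^{-1}\log T)$. Estimating within a factor $1\pm\epsilon$ each difference $|C_j|-|C_{j+1}|$ that is at least $|C_0|/\lfloor\log_2N\rfloor$ requires $pW=\Omega(\epsilon^{-2}\log\delta^{-1}\log^2N)$. Distinct sampling matches both bounds when $p\le\epsilon^{-2}/\log\epsilon^{-1}$ and $m$ is polynomial in $T$ or $N$, respectively.

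**Keywords:** Streaming algorithm, Frequency distribution, Lower bound, Random order

## 1 Introduction

A traffic monitor often needs to know how many addresses have appeared at least $T$ times. The classical method is to sample distinct elements and keep an exact counter for each [8, 10]. An error of $\epsilon$ times the number of distinct elements takes about $\epsilon^{-2}$ counters of $\log T$ bits. The answer is a single number, so one may hope to do with shorter counters, especially if the data is in random order or can be read again.

Yim et al. [20] study all thresholds $2^j$ together, under the name *frequency distribution*. They keep each occurrence with probability $2^{-j}$ and count the surviving elements by the method of [1]. With probability $1-\delta$, the result lies between $(1-\epsilon)a_j$ and $(1+\epsilon)b_j$, where $a_j\ge0.63|C_j|$ and $b_j\le0.75|C_0|+0.25|C_j|$ depend on the stream. The space is $\mathrm O(\epsilon^{-2}\log\delta^{-1}\log^2m)$ if $b_j/a_j$ is bounded. Chen, Indyk and Woodruff [7] study the *profile*, the number of elements of each exact frequency. For constant frequencies they achieve error $\epsilon|C_0|$ in $\mathrm O(\epsilon^{-2}+\log m)$ bits and prove a one-pass bound of $\Omega(\epsilon^{-2})$. They ask what happens for larger frequencies. Bounds up to polylogarithmic factors for *degree distributions* are given in [2].

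For the *number of distinct elements*, the known lower bounds include $\Omega(\epsilon^{-2}/p)$ for $p$ passes [6], $\Omega(\epsilon^{-2}\log\delta^{-1})$ for one pass [12], and $\Omega(\epsilon^{-2})$ for one pass over random data [19]. These come from two-party problems of Gap-Hamming type and do not account for the length of a counter.

The *coin problem* does account for it. Finding the majority of $n$ random bits takes $\Omega(\log n)$ bits in one pass [4]. Braverman et al. [3] prove $\Omega(k\log n/p)$ for $k<n^c$ instances and $p<\log n$ passes, provided that the algorithm must answer for an individually queried instance. Our algorithms report only an approximate total over the instances. The *second moment* has one-pass bounds with a logarithmic factor [5, 15], but they rest on a few very frequent elements, which hardly change the counts considered here. Multi-pass bounds for the related problem of *uniformity testing* appear in [13].

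### Our Results

We show that the cost of accuracy, the cost of confidence and the length of a counter multiply. Let $s=\lfloor\log_2N\rfloor$, and let $D_j=|C_j|-|C_{j+1}|$ be the size of the $j$-th *bucket*. The following bounds hold in random order and for every number of passes.

| Task | Lower bound on $pW$ | Theorem |
|---|---|---|
| One threshold $T$, error $\epsilon\lvert C_0\rvert$ | $\Omega(\epsilon^{-2}\log\delta^{-1}\log T)$ | 3.2 |
| Each bucket with $D_j\ge\lvert C_0\rvert/K$, error $\epsilon D_j$, where $10\le K\le s$ | $\Omega(K\epsilon^{-2}\log\delta^{-1}\log N)$ | 3.3 |
| All buckets, total error $\epsilon\lvert C_0\rvert$, with probability $0.99$ | $\Omega(\epsilon^{-2}\log^2N)$ | 3.4 |

Here $\epsilon$ is below an absolute constant, $T$ is above one, $\delta\le1/3$, and $m,N$ satisfy the size conditions in the theorems. To our knowledge, no earlier multi-pass or random-order bound for these tasks contains the product of $\epsilon^{-2}$ and the counter length. All three bounds are tight in the range given in Section 3.3.

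Take $K=s$, with $m$ and $N$ polynomially related. Then the space bound of [20] suffices for a $(1\pm\epsilon)$-approximation of each bucket of at least roughly average size. For that guarantee, the bound cannot be improved by more than a constant factor, even with random order and any constant number of passes. We claim no lower bound for the weaker interval guarantee of [20] itself.

**Organization.** Section 2 gives the model and outlines the argument. Section 3 describes the hard streams and states the bounds. All proofs are in Appendix A.

## 2 Preliminary

### 2.1 Problem Definition

A stream is a sequence of at most $N$ elements of $[1,m]$, and $n_e$ is the frequency of $e$. Let $C_j=\{e:n_e\ge2^j\}$ and $F(T)=|\{e:n_e\ge T\}|$. For example, the stream $7,2,7,7,4,2,7$ has $F(3)=1$ and $D_0=D_1=D_2=1$.

A *$(p,W)$-algorithm* reads the stream $p\ge1$ times in the same order and has at most $2^W$ states. Its transitions may depend, free of charge, on the pass, the position, the length of the stream and a random string. Its output is a function of the final state, the length and the random string.

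A guarantee holds *in random order* if it holds for every admissible multiset, with probability taken over a uniformly random ordering and the random string. Lower bounds in this model also apply to algorithms for arbitrary order.

We write $\mathrm{KL}$, $H$ and $I$ for relative entropy, entropy and mutual information, all in nats.

### 2.2 An Idea of the Proof

Let $k$ elements arrive at random times, at a rate that puts $T$ one standard deviation above their mean frequency. Reducing the variance of the frequencies by a fraction $\tau$ lowers $F(T)$ by $\Omega(\tau k)$. We show that an algorithm with little memory cannot notice this reduction.

First, cut time into blocks and record the states of all passes at the cuts. There are $\Omega(\log T)$ usable block lengths, and they compete for the same memory. For one of them, the record holds only about $pW/\log T$ bits on an average block, apart from a short final piece. The accounting over scales comes from [4, 5], and its multi-pass form from [3]. We prove the version that we need.

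Second, the inputs with a given record form a product set over the blocks. We may therefore correlate the blocks in any way that preserves their conditional marginals, and the record will not change. We generate each block from a nearby Gaussian vector, using Talagrand's transportation inequality, and then make these Gaussian vectors slightly negatively correlated. This reduces the variance of the frequencies at almost the least possible cost in relative entropy. The resulting input distribution is consequently close to a fixed random-order distribution of smaller variance.

The second step is the main new ingredient. Its closest relatives are the proofs that inner products fluctuate on large rectangles [6, 14, 18], and the two-party divergence bound of Hadar et al. [11].

## 3 Lower Bounds

Subsection 3.1 states an inequality for two distributions on streams. Subsection 3.2 applies it to the frequency distribution, and Subsection 3.3 compares the results with sampling.

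### 3.1 Hard Streams

Let $k\ge1$, and let $\mathcal T$ be a finite nonempty set of integers with minimum $T_{\min}\ge2$. For each $T\in\mathcal T$, take a separate group $\Gamma_T$ of $k$ elements, and define $\lambda_T$ by $\lambda_T+\sqrt{\lambda_T}=T$. Thus $T/2\le\lambda_T<T$. Put $\Lambda=k\sum_{T\in\mathcal T}T$.

Under the distribution $P$, each $e\in\Gamma_T$ arrives according to an independent Poisson process of rate $\lambda_T$ on $(0,1]$. The stream lists the arrivals in time order. Put

$$z_e=\frac{n_e-\lambda_T}{\sqrt{\lambda_T}}\qquad(e\in\Gamma_T),$$

so that $n_e\ge T$ exactly when $z_e\ge1$. For $\tau>0$, define $P_{T,\tau}$ by

$$\frac{dP_{T,\tau}}{dP}=\prod_{e\in\Gamma_T}\frac{\exp(\tau(1-z_e^2)/2)}{Z},\qquad Z=\mathrm E_P\exp(\tau(1-z_e^2)/2).\tag{1}$$

The density depends only on the frequencies. Hence, under both distributions, the order is uniformly random given the multiset. We extend an algorithm arbitrarily to streams longer than $N$. The superscript "out" denotes the law of its output.

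**Theorem 3.1.** *For every $\kappa>0$ there are $\tau_0,T_0,A>0$ such that, if $0<\tau\le\tau_0$ and $T_{\min}\ge T_0$, every $(p,W)$-algorithm satisfies*

$$\sum_{T\in\mathcal T}\mathrm{KL}\big(P^{\rm out}\,\|\,P^{\rm out}_{T,\tau}\big)\le\tau^2\left(\kappa k|\mathcal T|+A\,\frac{pW+\ln\Lambda}{\ln T_{\min}}\right).\tag{2}$$

For comparison, an observer who knows all frequencies obtains about $\tau^2k/4$ from each term. The theorem assumes no relation between $k$, $p$ and the thresholds.

### 3.2 Main Bounds

In this subsection, $\epsilon_0$, $T_1$ and the constants in $\Omega(\cdot)$ are positive absolute constants. In the first two theorems,

$$0<\epsilon\le\epsilon_0,\qquad0<\delta\le1/3,\qquad k=\lceil2\epsilon^{-2}\ln\delta^{-1}\rceil.\tag{3}$$

**Theorem 3.2.** *Assume (3), and let $T\ge T_1$ be an integer, $m\ge k$ and $N\ge2kT$. Suppose that a $(p,W)$-algorithm outputs $\hat F$ with*

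$$\Pr\big[\,|\hat F-F(T)|\le\epsilon|C_0|\,\big]\ge1-\delta$$

*in random order, whenever $F(T)\ge|C_0|/10$. Then $pW=\Omega(\epsilon^{-2}\log\delta^{-1}\log T)$.*

In particular, the bound holds for relative error $\epsilon$. For $T=2^j$ the promise gives $b_j/a_j\le16$, so these streams satisfy the condition of [20].

**Theorem 3.3.** *Assume (3), and let $10\le K\le s$, $m\ge Kk$ and $N\ge k^4$. Suppose that a $(p,W)$-algorithm outputs $\hat D_0,\dots,\hat D_s$ with*

$$\Pr\big[\,|\hat D_j-D_j|\le\epsilon D_j\,\big]\ge1-\delta$$

*in random order, for each $j$ such that $D_j\ge|C_0|/K$. Then $pW=\Omega(K\epsilon^{-2}\log\delta^{-1}\log N)$.*

The estimates in Theorem 3.3 need not be correct simultaneously. The next theorem has no condition on bucket sizes.

**Theorem 3.4.** *Let $N^{-1/8}\le\epsilon\le\epsilon_0$ and $m\ge s\epsilon^{-2}$. Suppose that a $(p,W)$-algorithm satisfies*

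$$\Pr\Big[\sum_{j=0}^s|\hat D_j-D_j|\le\epsilon|C_0|\Big]\ge0.99$$

*in random order. Then $pW=\Omega(\epsilon^{-2}\log^2N)$.*

### 3.3 A Matching Algorithm

Choose a linear hash function $h:[1,m]\to[1,M]$. Collect the $t$ distinct elements with the smallest hash values, about $t/p$ in each pass, and count their occurrences exactly. Multiply the sample counts by $M/v$, where $v$ is the largest collected hash value. This is ordinary distinct sampling [1, 8, 10, 17], and we include it only to show tightness.

**Proposition 3.5.** *Let $0<\epsilon\le\epsilon_0$, $0<\delta\le1/3$ and $p\le\epsilon^{-2}/\log_2\epsilon^{-1}$. The guarantees of Theorems 3.2, 3.3 and 3.4 can be achieved in arbitrary order with $pW$ at most, respectively,*

$$\mathrm O(\epsilon^{-2}\log\delta^{-1}\log(mT)),\qquad\mathrm O(K\epsilon^{-2}\log\delta^{-1}\log(mN)),\qquad\mathrm O(\epsilon^{-2}\log N\log(mN)).$$

*These bounds include the space for the hash functions.*

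For such $p$, Theorem 3.2 is therefore tight when $m\le T^{\mathrm O(1)}$, and Theorems 3.3 and 3.4 are tight when $m\le N^{\mathrm O(1)}$.

## 4 Conclusions

In these ranges, sampling with exact counters is optimal for the frequency distribution up to a constant factor. Random order saves only a constant factor, and $p$ passes save a factor $\Theta(p)$. We have not optimized the constants.

Two questions remain. One is whether Theorem 3.3 extends to $K$ much larger than $\log N$. The other is the multi-pass cost when elements within a constant factor of a threshold may be counted on either side of it.

## A Supplemental Proofs

Let $\gamma_k$ be the standard Gaussian law on $\mathbb R^k$. Let $d_2$ be the quadratic Wasserstein distance: $d_2(\mu,\nu)^2$ is the minimum of $\mathrm E|Y-G|^2$ over couplings of $Y\sim\mu$ and $G\sim\nu$. We use three standard facts.

* **(T)** Talagrand's inequality [16]: $d_2(\mu,\gamma_k)^2\le2\,\mathrm{KL}(\mu\|\gamma_k)$.
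* **(G)** Gebelein's inequality [9], in the vector form given by the Hermite expansion. Let $G,G'\sim\gamma_k$ be jointly Gaussian with cross-covariance $-\rho\,\mathrm{Id}$, where $0\le\rho\le1$. If $f,f':\mathbb R^k\to\mathbb R^k$ have mean zero under $\gamma_k$, then $|\mathrm E\langle f(G),f'(G')\rangle|\le\rho\|f\|\|f'\|$, with norms in $L^2(\gamma_k)$.
* **(C)** A standardized Poisson variable converges to $\gamma_1$ in $d_2$ as its mean tends to infinity. Indeed, it converges in law, and its second moment is 1.

### A.1 Proof of Theorem 3.1

By joint convexity of relative entropy, we may fix the random string and assume that the algorithm is deterministic. Lemma A.1 chooses the blocks, and Lemma A.2 correlates them.

Identify times 0 and 1, so that time is a circle. Fix integers $a\ge2$ and $r\ge1$. The *head* of an arc $(t-\ell,t]$ is $(t-\ell,t-\ell/a]$, that is, all but its last $1/a$ fraction. Put

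$$H^*=(p+1)W\ln2+2\ln(1+\Lambda)+2=\mathrm O(pW+\ln\Lambda).$$

**Lemma A.1.** *There are $B\in\{a,a^2,\dots,a^r\}$, a partition of the circle into $B$ equal arcs, and a discrete function $\Pi$ of the arrivals with the following properties. Write $X_i$ for the arrivals in the $i$-th arc and $X_i'$ for those in its head.*

1. *$\Pi$ determines the output.*
2. *Every event $\{\Pi=\pi\}$ is a product set in $(X_1,\dots,X_B)$.*
3. *Under $P$, $\ \frac1B\sum_iI(X_i';\Pi)\le H^*/r$.*

*Proof of Lemma A.1.* For $0<t<1$, let the record $R_t$ consist of the number of arrivals in $(0,t]$, the length of the stream, the state at time $t$ in each pass, and the final state. A nonnegative integer variable of mean at most $\Lambda$ has entropy at most $1+\ln(1+\Lambda)$. Hence $H(R_t)\le H^*$.

Let $O_{t,\ell}$ denote the arrivals outside $(t-\ell,t]$, and put

$$\Delta(t,\ell)=H(R_t\mid O_{t,\ell})-H(R_t\mid O_{t,\ell/a}).$$

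This is the mutual information, given $O_{t,\ell}$, between $R_t$ and the arrivals in the head of $(t-\ell,t]$. For every $t$, the sum of $\Delta(t,\ell)$ over $\ell=a^{-1},\dots,a^{-r}$ telescopes and is at most $H^*$.

Average $t$ over the grid $\{(n+\frac12)a^{-r}:0\le n<a^r\}$. For one of the lengths $\ell=1/B$, the average of $\Delta(t,\ell)$ is at most $H^*/r$. The grid splits into sets of $B$ equally spaced points, so one such set $t_1,\dots,t_B$ also has average at most $H^*/r$. Take the arcs $(t_i-\ell,t_i]$ and $\Pi=(R_{t_1},\dots,R_{t_B})$. Property 1 is immediate.

For property 2, fix a value $\pi$ of $\Pi$. On an arc not containing time 0, require that the number of arrivals agrees with $\pi$, and that in each pass they take the recorded entering state to the recorded leaving state.

On the arc containing time 0, require that the numbers of arrivals before and after 0 agree with $\pi$. Also require that the arrivals lead from the initial state to the first recorded state of pass 1, from the last recorded state of each pass to the first of the next, and from the last recorded state of pass $p$ to the final state.

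All transitions here use the positions and length written in $\pi$, so each requirement involves only one $X_i$. The requirements are necessary for $\Pi=\pi$. They are sufficient by induction along the run.

For property 3, observe that $R_{t_i}$ and $O_{t_i,\ell}$ determine $\Pi$. Starting at $t_i$, run all passes forward through the complement of the $i$-th arc. If time 1 is reached, the ending states give the starting states of passes $2,\dots,p$, and the starting state of pass 1 is fixed. This reaches every cut. Since $X_i'$ is independent of $O_{t_i,\ell}$,

$$I(X_i';\Pi)\le I(X_i';R_{t_i},O_{t_i,\ell})=I(X_i';R_{t_i}\mid O_{t_i,\ell})=\Delta(t_i,\ell).\qquad\square$$

**Lemma A.2.** *Let $X_1,\dots,X_B$ be independent under $P$, with $B\ge2$. Let $\Pi$ be a discrete function of them whose level sets are product sets. Let $Y_i=Y_i(X_i)\in\mathbb R^k$ satisfy $\mathrm E_PY_i=0$ and $\mathrm E_P|Y_i|^2=k$. Put*

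$$z=\frac1{\sqrt B}\sum_iY_i,\qquad w_{i,\pi}=d_2\big(\mathrm{law}(Y_i\mid\Pi=\pi),\gamma_k\big),\qquad w^2=\frac1B\sum_i\mathrm E_P\,w_{i,\Pi}^2.$$

*For $0<\tau\le1/2$, there is a distribution $Q$ of $(X_1,\dots,X_B)$ under which $\Pi$ has the same law as under $P$, and*

$$\mathrm{KL}(Q\|P)\le\frac{k\tau^2}4\Big(1+2\tau+\frac1{B-1}\Big),\tag{4}$$

$$\mathrm E_Q|z|^2\le k-\tau k+\tau\big(2\sqrt k\,w+w^2\big).\tag{5}$$

*Proof of Lemma A.2.* Fix $\pi$ of positive probability. Under $P^\pi=P(\cdot\mid\Pi=\pi)$, the $X_i$ are independent. Couple the conditional law of $Y_i$ optimally with $G_i\sim\gamma_k$, and then draw $X_i$ from its law under $P^\pi$ given $Y_i$. This defines a random map $G_i\mapsto X_i$. Applying these maps independently to independent Gaussian vectors produces $P^\pi$.

Put $\rho=\tau/(B-1)$. Now let $G_1,\dots,G_B\sim\gamma_k$ be jointly Gaussian, with cross-covariance $-\rho\,\mathrm{Id}$ for every pair. In each of the $k$ coordinates, the $B\times B$ covariance matrix has eigenvalue $1-\tau$ once and eigenvalue $1+\rho$ with multiplicity $B-1$. So this law exists. Apply the same maps with independent auxiliary randomness, and call the resulting law $Q^\pi$.

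Each $X_i$ has the same marginal under $Q^\pi$ as under $P^\pi$. Since $\{\Pi=\pi\}$ is a product set, it has probability 1 under $Q^\pi$. Thus $Q=\sum_\pi P(\Pi=\pi)Q^\pi$ preserves the law of $\Pi$.

By data processing, $\mathrm{KL}(Q^\pi\|P^\pi)$ is at most the relative entropy of the two Gaussian laws, which is

$$-\frac k2\big[\ln(1-\tau)+(B-1)\ln(1+\rho)\big]\le\frac k2\Big[\Big(\tau+\frac{\tau^2}2+\tau^3\Big)-\tau+\frac{\tau\rho}2\Big].$$

Averaging over $\pi$ gives (4).

For (5), let $\mu_{i,\pi}=\mathrm E_{P^\pi}Y_i$, and write

$$\mathrm E[Y_i\mid G_i=g]=\mu_{i,\pi}+g+f_i(g).$$

The function $f_i$ is the centered conditional expectation of $Y_i-G_i$. It has mean zero and norm at most $w_{i,\pi}$. For $i\ne i'$, the variables $Y_i,Y_{i'}$ are independent given the Gaussian vectors, and $\mathrm E\langle G_i,G_{i'}\rangle=-\rho k$. Applying (G) to the three remaining terms gives

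$$\mathrm E_{Q^\pi}\langle Y_i,Y_{i'}\rangle\le\langle\mu_{i,\pi},\mu_{i',\pi}\rangle-\rho k+\rho\Big(\sqrt k\,(w_{i,\pi}+w_{i',\pi})+w_{i,\pi}w_{i',\pi}\Big).$$

By conditional independence, the first term averages over $\pi$ to $\mathrm E_P\langle Y_i,Y_{i'}\rangle=0$. Also $\mathrm E_Q|Y_i|^2=k$, because the marginals are unchanged. Sum over ordered pairs and divide by $B$. Using $(B-1)\rho=\tau$, the inequality $2w_{i,\pi}w_{i',\pi}\le w_{i,\pi}^2+w_{i',\pi}^2$, and Cauchy–Schwarz, we obtain (5). $\square$

*Proof of Theorem 3.1.* Choose an integer $a\ge\max\{9,100/\kappa^2\}$, and put $\tau_0=1/a$ and $r=\lfloor\frac12\log_aT_{\min}\rfloor$. We take $T_0\ge a^2$, so that $r\ge\frac14\log_aT_{\min}$, $r\ge1$ and $\lambda_T\ge a$.

Apply Lemma A.1. Let $X'_{i,T}$ be the arrivals of $\Gamma_T$ in the $i$-th head, and put $I_T=\frac1B\sum_iI(X'_{i,T};\Pi)$. The groups are independent, so

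$$\sum_TI_T\le\frac1B\sum_iI(X_i';\Pi)\le H^*/r.\tag{6}$$

Fix $T$ and write $\lambda=\lambda_T$. Let $Y_i\in\mathbb R^k$ list the numbers of arrivals of the elements of $\Gamma_T$ in the $i$-th arc, each standardized to mean 0 and variance 1. Then $B^{-1/2}\sum_iY_i$ is the vector $z=(z_e)_{e\in\Gamma_T}$. We first bound the quantity $w$ of Lemma A.2.

Let $Y_i'$ be the standardized vector of counts in the head. Corresponding coordinates of $Y_i$ and $Y_i'$ have correlation $\sqrt{1-1/a}$. Hence $\mathrm E|Y_i-Y_i'|^2\le2k/a$.

The counts in the head are independent Poisson variables of mean $\lambda(1-1/a)/B\ge\sqrt{T_{\min}}/4$. Take $T_0$ large enough in terms of $a$. By (C), applied to each coordinate, we can generate $G_i'\sim\gamma_k$ from $Y_i'$ and fresh randomness so that $\mathrm E|Y_i'-G_i'|^2\le k/a$. By (T) and data processing,

$$\mathrm E\,d_2\big(\mathrm{law}(G_i'\mid\Pi),\gamma_k\big)^2\le2I(G_i';\Pi)\le2I(X'_{i,T};\Pi).$$

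The triangle inequality for $d_2$, applied conditionally on $\Pi$, now gives

$$w^2\le3\Big(\frac{2k}a+\frac ka+2I_T\Big)=\frac{9k}a+6I_T.\tag{7}$$

Next we bound $Z$. The variable $x=\tau(1-z_e^2)/2$ satisfies $x\le\tau/2$, $\mathrm Ex=0$ and $\mathrm Ex^2=\tau^2(2+1/\lambda)/4$. Thus $\exp(x)\le1+x+(1+\tau)x^2/2$, and

$$0\le\ln Z\le\frac{\tau^2}4\Big(1+\tau+\frac1\lambda\Big).\tag{8}$$

Let $Q$ be given by Lemma A.2. By (1),

$$\mathrm{KL}(Q\|P_{T,\tau})=\mathrm{KL}(Q\|P)+\frac\tau2\big(\mathrm E_Q|z|^2-k\big)+k\ln Z.$$

Substitute (4), (5) and (8). The leading terms $k\tau^2/4$, $-k\tau^2/2$ and $k\tau^2/4$ cancel, which leaves

$$\begin{aligned}\tau^{-2}\,\mathrm{KL}(Q\|P_{T,\tau})&\le\frac k4\Big(3\tau+\frac1{B-1}+\frac1\lambda\Big)+\sqrt k\,w+\frac{w^2}2\\&\le\frac{3k}{2a}+\frac k{2\sqrt a}+\sqrt a\,w^2\\&\le\frac{10k}{\sqrt a}+6\sqrt a\,I_T.\end{aligned}$$

The last step uses (7) and $a\ge9$.

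The output is a function of $\Pi$, so $Q^{\rm out}=P^{\rm out}$. By data processing,

$$\mathrm{KL}\big(P^{\rm out}\|P^{\rm out}_{T,\tau}\big)\le\tau^2\big(\kappa k+6\sqrt a\,I_T\big).$$

Summing over $T$ and using (6) proves (2). $\square$

### A.2 Proofs of Theorems 3.2 and 3.3

Let $J_T=|\{e\in\Gamma_T:n_e\ge T\}|$. Throughout, $\epsilon_0$ is sufficiently small and $T_1$ is sufficiently large.

**Lemma A.3.** *Assume (3), $T_{\min}\ge T_1$ and $\tau=200\epsilon$.*

1. *Under both $P$ and $P_{T,\tau}$, $\ \Pr[J_T<k/10]\le\delta/20$.*
2. *Suppose that, for each $T\in\mathcal T$, a $(p,W)$-algorithm outputs $\hat J_T$ with $\Pr[|\hat J_T-J_T|>\epsilon k]\le1.1\delta$ under both $P$ and $P_{T,\tau}$. Then $pW+\ln\Lambda=\Omega(k|\mathcal T|\ln T_{\min})$.*

*Proof of Lemma A.3.* Under $P$ and $P_{T,\tau}$, the variable $J_T$ is binomial with $k$ trials. With $x$ as above, the success probabilities are

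$$q=P(z_e\ge1),\qquad q'=\mathrm E_P[\mathbf 1_{z_e\ge1}\exp(x)]/Z.$$

By the central limit theorem, $q\ge0.155$ and $P(z_e\ge2)\ge1/50$. We have $Z\ge1$, and $x\le0$ when $z_e\ge1$. Hence, for $\tau\le1/2$,

$$q'\le q-P(z_e\ge2)\big(1-\exp(-3\tau/2)\big)\le q-\tau/50=q-4\epsilon.$$

Also $\exp(x)\ge1-\tau z_e^2/2$ and $Z\le\exp(\tau/2)$, so $q'\ge(q-\tau/2)\exp(-\tau/2)\ge0.15$. Hoeffding's inequality bounds the probability in part 1 by $\exp(-k/200)\le\delta/20$.

For part 2, each of $P(J_T\le(q-\epsilon)k)$ and $P_{T,\tau}(J_T\ge(q-3\epsilon)k)$ is at most $\exp(-2\epsilon^2k)\le\delta^4\le\delta/10$. Put $\beta=1.2\delta\le0.4$. The event $\hat J_T>(q-2\epsilon)k$ then has probability at least $1-\beta$ under $P$, and at most $\beta$ under $P_{T,\tau}$. Therefore

$$\mathrm{KL}\big(P^{\rm out}\|P^{\rm out}_{T,\tau}\big)\ge(1-2\beta)\ln\frac{1-\beta}\beta\ge0.2\ln\frac1{2\delta}\ge0.07\ln\frac1\delta.$$

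Since $\tau^2k\le120000\ln\delta^{-1}$, this is at least $c\tau^2k$ for an absolute constant $c>0$. Sum over $T$ and apply Theorem 3.1 with $\kappa=c/2$. $\square$

*Proof of Theorem 3.2.* Take $\mathcal T=\{T\}$ and $\tau=200\epsilon$. Then $F(T)=J_T$ and $|C_0|\le k$.

Under $P$, the length is Poisson with mean at most $kT$, so it exceeds $2kT$ with probability at most $\exp(-kT/3)$. The density (1) is at most $\exp(k)$. Under either distribution, the length therefore exceeds $N$ with probability at most $\exp(-k)\le\delta/20$. By part 1 of Lemma A.3, the promise fails with probability at most $\delta/20$.

Thus part 2 applies and gives $pW+\ln(kT)=\Omega(k\ln T)$. Since $k\ge2\epsilon_0^{-2}$ is large, the term $\ln(kT)$ can be absorbed. $\square$

*Proof of Theorem 3.3.* Let $\mathcal T$ consist of the numbers $2^j$ for the first $\lfloor K/10\rfloor$ even integers $j\ge s/2$, and let $\tau=200\epsilon$. All thresholds lie between $\sqrt{N/2}$ and $N^{0.7}$. The hypothesis $N\ge k^4$ ensures that $N$ is large.

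Call a stream *regular* if $T/2\le n_e<2T$ for all $T\in\mathcal T$ and $e\in\Gamma_T$. Each factor in (1) is at most 2. By the Poisson tail bounds, under $P$ or any $P_{T,\tau}$,

$$\Pr[\text{the stream is not regular}]\le4k|\mathcal T|\exp(-T_{\min}/10)\le\exp(-k).\tag{9}$$

A regular stream has length less than $2\Lambda\le3N^{0.95}\le N$. Consecutive thresholds differ by a factor of 4, so it also has $D_j=J_{2^j}$ whenever $2^j\in\mathcal T$. If in addition $J_{2^j}\ge k/10$, then

$$k\ge D_j\ge k|\mathcal T|/K\ge|C_0|/K.$$

In that case the algorithm's guarantee applies to bucket $j$, with error at most $\epsilon k$.

By (9) and part 1 of Lemma A.3, the estimates $\hat J_{2^j}=\hat D_j$ satisfy the hypothesis of part 2. Hence $pW+\ln N=\Omega(Kk\ln N)$, and the term $\ln N$ can be absorbed. $\square$

### A.3 Proof of Theorem 3.4

Under $P_{T,\tau}$, the algorithm could now spend its whole error allowance on the bucket of $T$. We therefore use its guarantee only under $P$, and let $\tau$ tend to zero.

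*Proof of Theorem 3.4.* Take $\mathcal T$ as in the preceding proof with $K=s$, and put $k=\lfloor(10^{-6}/\epsilon)^2\rfloor\le N^{1/4}$. By decreasing $\epsilon_0$, we can make $k$ and $T_{\min}$ as large as we wish. For $T=2^j\in\mathcal T$, let $q_T=P(z_e\ge1)$ for $e\in\Gamma_T$, and put

$$U_T=\frac1{\sqrt{2k}}\sum_{e\in\Gamma_T}(z_e^2-1),\qquad V_T=\frac{J_T-q_Tk}{\sqrt k},\qquad\psi_T=\operatorname{sign}(\hat D_j-q_Tk),$$

where $\operatorname{sign}(0)=1$.

Let $\varphi$ be the standard Gaussian density and $\bar q=\int_1^\infty\varphi=0.1586\ldots$. The sixth moments of $z_e$ are uniformly bounded. So, as $k,T\to\infty$, Lyapunov's central limit theorem shows that $(U_T,V_T)$ tends under $P$ to a centered Gaussian pair. Its variances are $1$ and $\bar q(1-\bar q)$, and its covariance is $\int_1^\infty(y^2-1)\varphi(y)\,dy=\varphi(1)$. Since $\mathrm EU_T^2=1+1/(2\lambda_T)$ is bounded,

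$$\mathrm E[U_T\operatorname{sign}V_T]\longrightarrow\frac{\varphi(1)}{\sqrt{\pi\bar q(1-\bar q)}}=0.373\ldots$$

We may therefore assume that, for every $T\in\mathcal T$,

$$\mathrm E[U_T\operatorname{sign}V_T]\ge0.37,\qquad\mathrm EU_T^2\le1.01,\qquad P(|V_T|\le10^{-3})\le0.003.$$

By (9), with probability at least $0.989$ the stream is regular and the total error is at most $\epsilon k|\mathcal T|\le10^{-6}\sqrt k\,|\mathcal T|$. On this event, at most a $10^{-3}$ fraction of the thresholds have $|\hat D_j-J_T|>10^{-3}\sqrt k$. For a uniformly random $T\in\mathcal T$, it follows that

$$\Pr[\psi_T\ne\operatorname{sign}V_T]\le0.011+0.001+0.003=0.015.$$

By Cauchy–Schwarz,

$$\frac1{|\mathcal T|}\sum_T\mathrm E_P[U_T\psi_T]\ge0.37-2\sqrt{1.01\cdot0.015}>0.1.\tag{10}$$

The derivative of the density (1) at $\tau=0$ is $-\sqrt{k/2}\,U_T$. By dominated convergence, as $\tau\downarrow0$,

$$\mathrm E_{P_{T,\tau}}\psi_T-\mathrm E_P\psi_T=-\tau\sqrt{k/2}\;\mathrm E_P[U_T\psi_T]+o(\tau).$$

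Since $\psi_T$ is a $\pm1$-valued function of the output, Pinsker's inequality shows that $\mathrm{KL}(P^{\rm out}\|P^{\rm out}_{T,\tau})$ is at least half the square of this difference. With (10), this gives

$$\liminf_{\tau\downarrow0}\ \tau^{-2}\sum_T\mathrm{KL}\big(P^{\rm out}\|P^{\rm out}_{T,\tau}\big)\ge\frac k4\sum_T\big(\mathrm E_P[U_T\psi_T]\big)^2\ge\frac{k|\mathcal T|}{400}.$$

Theorem 3.1 with $\kappa=1/800$ yields $pW+\ln N=\Omega(ks\ln N)$. Since $k=\Omega(\epsilon^{-2})$, the theorem follows. $\square$

### A.4 Proof of Proposition 3.5

*Proof of Proposition 3.5.* Let $M$ be a prime between $1000m$ and $2000m$. Let $h(e)=((\alpha e+\beta)\bmod M)+1$, with $\alpha,\beta$ independent and uniform modulo $M$. The hash values are uniform and pairwise independent, and they are distinct unless $\alpha=0$.

In each pass, keep the $\lceil t/p\rceil$ elements with the smallest hash values above those already collected, stopping at $t$ elements in total. An element in the final list entered at its first occurrence and was never removed, so its count is exact. Between passes, retain only the hash function, the last hash value and the number of sampled elements in each bucket.

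For $p\le t/\log_2t$, this uses

$$\mathrm O\big((t/p)\log(mN)+s\log t\big)=\mathrm O\big((t/p)\log(mN)\big)$$

bits. For one threshold, the counters stop at $T$ and one total suffices, so $\log(mN)$ becomes $\log(mT)$.

Let $n=|C_0|$. If $n<t$ and $h$ is injective, every element is collected and we output exact values. Suppose that $n\ge t$. Put $\theta=100/\sqrt t$, with $t$ large enough that $\theta\le1/4$, and

$$v_-=\lfloor(1-\theta)tM/n\rfloor,\qquad v_+=\min\{M,\lceil(1+\theta)tM/n\rceil\}.$$

For $C\subseteq C_0$, let $N_\pm(C)$ count the elements of $C$ with hash value at most $v_\pm$. Its mean is $|C|v_\pm/M$, and its variance is at most $2t|C|/n$. By Chebyshev's inequality, with probability at least $0.998$ the function $h$ is injective and $N_-(C_0)<t\le N_+(C_0)$. Call this event $\mathcal G$.

On $\mathcal G$ we have $v_-<v\le v_+$, so the estimate $\hat c$ of $|C|$ lies between $MN_-(C)/v_+$ and $MN_+(C)/v_-$. Each of these has mean $(1+\mathrm O(\theta))|C|$ and standard deviation $\mathrm O(\sqrt{n|C|/t})$. Hence

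$$\mathrm E\big[\,\big|\hat c-|C|\big|\,\mathbf 1_{\mathcal G}\big]=\mathrm O\big(\sqrt{n|C|/t}\big).$$

Take $t$ to be a large constant times $\epsilon^{-2}$, $K\epsilon^{-2}$ or $s\epsilon^{-2}$, respectively. Then $p\le t/\log_2t$, and Markov's inequality gives each of the three guarantees with probability $0.99$. For the third, use $\sum_j\sqrt{D_j}\le\sqrt{(s+1)n}$. For the first two, the median of $\mathrm O(\log\delta^{-1})$ independent copies reduces the failure probability to $\delta$. $\square$
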